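# Oracle Estimation of a Stochastic Frontier with Many Efficient Firms: When Is the log N Condition Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fixed-effect stochastic frontier model is studied for $N$ firms and $T$ periods, when a positive share of firms is fully efficient and all others have inefficiency at least $\eta\le1$. The noise is i.i.d. with mean zero, finite variance and a fixed, unknown characteristic function $\phi$. The oracle theorem of Jung (2019) requires $T\eta^2/(\log N)^2\to\infty$. We construct an estimator, tuned by a lower bound on the gap, that has the oracle limit law as $N,T\to\infty$ in three cases, where $K$ depends on the noise law:

1. $T\eta^2\ge K\log N$, for any such noise;
2. $T\eta^2\ge K\log\min(N,T)$, if $|\phi|$ is bounded below by a negative power;
3. with no relation between $N$ and $T$, if $\eta$ is fixed and $\phi$ satisfies Krein's logarithmic integral condition.

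Exact selection of the efficient firms is guaranteed in the first case only. With a fixed gap, Krein's condition and a fourth-moment bound on the inefficiencies, three periods suffice for $\sqrt N$ inference on the frontier. For regular noise densities we prove converses. The order in the first case is necessary if $\phi$ decays exponentially, the order in the second is necessary, and Krein's condition is necessary if $|\phi|$ is monotone.

**Keywords** Panel Data, Fixed Effect Stochastic Frontier Model, Zero Inefficiency, Oracle Property, Short Panels, Krein Condition.

## 1 Introduction

Estimators of the frontier in the fixed-effect stochastic frontier (SF) model of Schmidt and Sickles (1984) begin by finding the best firms. The usual estimator takes the largest estimated firm effect, with an error bound that grows like $\log N/\sqrt T$ (Park, Sickles and Simar, 1998). Horrace and Schmidt (2000) construct a subset of possibly efficient firms, and Kumbhakar, Parmeter and Tsionas (2013) allow a mass of efficient firms in a parametric model. Jung (2019) selects the efficient firms by the adaptive LASSO and proves an oracle property: selection is consistent, and the frontier is estimated at rate $\sqrt{NT}$ as if these firms were known. His tuning conditions force $T\eta^2/(\log N)^2\to\infty$, where $\eta$ is the smallest positive inefficiency, truncated at one. The later version, Horrace, Jung and Lee (2023), also rests on selection consistency and on the error bound $\log N/\sqrt T$. Yet the rice farm panel that Jung analyzes has 171 farms and six periods.

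Long panels are also standard in work on latent groups (Bonhomme and Manresa, 2015; Su, Shi and Phillips, 2016). Dzemski and Okui (2021) obtain the oracle rate when a small number of units may be misclassified, but they still require $T/\log N\to\infty$. With one observation per unit and normal noise, an endpoint is estimated only at logarithmic rates (Goldenshluger and Tsybakov, 2004; Carpentier et al., 2021). Even an isolated atom cannot be located at a polynomial rate (Nguyen et al., 2026). The smoothness of the noise is known to govern deconvolution rates (Fan, 1991; Gugushvili, van Es and Spreij, 2011), also when the noise law is learned from replicates (Delaigle, Hall and Meister, 2008). It has played no part in the oracle theory of the SF model.

We propose to replace the selection of firms with signed weights. An inefficient firm does not need a weight of zero. It is enough that its weight has *mean* zero, whatever its inefficiency may be. Whether such weights exist is tied to the condition

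$$\int_{\mathbb R}\frac{\log(1/|\phi(\lambda)|)}{1+\lambda^2}\,d\lambda<\infty, \tag{K}$$

where $\phi$ is the characteristic function of the noise. This is Krein's condition from prediction theory (Dym and McKean, 1976). We show that the weights can be learned accurately enough without knowing $\phi$.

The table summarizes the results for $N,T\to\infty$. The noise is i.i.d. with mean zero and finite variance. The sufficient conditions assume a suitable lower bound on the gap as tuning parameter. The converses assume a regular density (Assumption 4.3) and apply to all estimators, even if the noise law is known.

| Noise | Sufficient for the oracle law | Converse |
|---|---|---|
| Any | $T\eta^2\ge K\log N$ | Order is necessary if $\phi$ decays exponentially (normal, logistic, Student) |
| $\lvert\phi(\lambda)\rvert\ge c(1+\lvert\lambda\rvert)^{-\gamma}$ (Laplace) | $T\eta^2\ge K\log\min(N,T)$ | Order is necessary |
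| (K) holds, $\eta$ fixed | No further condition | (K) is necessary if $\lvert\phi\rvert$ is monotone |

The first row gives all conclusions of Jung's theorem, for a different estimator, under a weaker separation condition. The main contribution is in the other two rows, where $N$ may grow arbitrarily fast relative to $T$. We also treat fixed $T\ge3$. With a fixed gap, condition (K) and a fourth-moment bound on the inefficiencies, we obtain a $\sqrt N$-consistent, asymptotically normal estimator of the frontier with a feasible standard error.

Several tools are borrowed. Moment functions that remove fixed effects are the subject of Bonhomme (2012), and products across repeated measurements are used for mixtures by Bonhomme, Jochmans and Robin (2016). Our program for the weights resembles minimax balancing (Hirshberg and Wager, 2021). We also use cross-fitting (Chernozhukov et al., 2018), the median of means (see Lugosi and Mendelson, 2019) and Le Cam's discretization device (van der Vaart, 1998, Section 5.7). The lower bounds use the duality of Donoho and Liu (1991), combined with complex analysis as in Polyanskiy and Wu (2019).

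Section 2 presents the model and the estimators, and Section 3 discusses computation and tuning. Section 4 contains the asymptotic theory, and Section 5 concludes. Proofs are collected in the Appendix.

## 2 Balancing weights for many efficient firms

### 2.1 Production function

The model is

$$y_{it}=\alpha+x_{it}'\beta+v_{it}-u_i,\qquad i=1,\dots,N,\quad t=1,\dots,T, \tag{2.1}$$

where $\alpha$ is the frontier intercept and $u_i\ge0$ is a fixed inefficiency. All limits are taken as $N\to\infty$. The noise law $F$ and the slope $\beta\in\mathbb R^p$ are fixed, while everything else may depend on $N$. Write

$$A=\{l:\beta_l\ne0\},\qquad \mathcal E=\{i:u_i=0\},\qquad \delta_N=|\mathcal E|/N,\qquad \dot x_{it}=x_{it}-\bar x_i .$$

**Sparsity Assumption** (i) Every $u_i$ is either zero or at least $\eta$, where $0<\eta\le1$. (ii) $\liminf\delta_N>0$.

Since $\eta$ is only a lower bound, the restriction $\eta\le1$ is harmless. The inefficiencies are otherwise arbitrary.

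### 2.2 The estimator for long panels

Let $\mathcal Fw(\lambda)=\int w(x)e^{-\mathrm i\lambda x}dx$. Let $\mathcal H$ be the Sobolev space of real functions with finite norm

$$\|w\|^2=(2\pi)^{-1}\int(1+\lambda^2)^2|\mathcal Fw(\lambda)|^2d\lambda .$$

Translations preserve this norm, and both $|w|$ and $|w'|$ are bounded by $\|w\|$. Moreover $w(z)=\langle w,\Gamma_z\rangle$, where $\Gamma_z(x)=\frac14(1+|x-z|)e^{-|x-z|}$ and $\|\Gamma_z\|\le1$.

Fix a $C^\infty$ function $h$ with $0\le h\le1$, equal to one on $[-\frac14,\frac14]$ and to zero outside $[-\frac12,\frac12]$. The only tuning parameter is a working gap $a\in(0,\eta]$.

**Step 1 (slopes and pilots).** Let $\hat A$ index the within estimates that exceed $(NT)^{-1/4}$ in absolute value. Let $\hat\beta$ be the within estimator refitted on $\hat A$, and put $\bar r_i=\bar y_i-\bar x_i'\hat\beta$. Define three pilots:

- $\tilde\beta$ is $\hat\beta$ rounded to the grid $(NT)^{-1/2}\mathbb Z^p$.
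- $\tilde\alpha$ is the $\lceil N/(a\sqrt T)\rceil$-th largest $\bar r_i$, rounded to the nearest point of $(a/8)\mathbb Z$.
- $\tilde\sigma$ is the smallest integer power of 2 that is at least twice the root mean square of the within residuals.

Set

$$z_{it}=(y_{it}-x_{it}'\tilde\beta-\tilde\alpha)/a,\qquad m=\lceil(90\tilde\sigma/a)^2\rceil,\qquad J=\lfloor T/(4m)\rfloor .$$

**Step 2 (screening).** Divide the periods into four blocks $B_1,\dots,B_4$ whose sizes differ by at most one. Block indices are read modulo 4. Split the first $mJ$ periods of $B_k$ into $J$ groups of size $m$, and let $Z_{ik}$ be the lower median of the $J$ group means of $z_{it}$. Let $z^\circ_{ik}$ be the first $z_{it}$ in $B_k$, and let $L_{ik}=1\{Z_{ik}\ge-\frac12\}$.

**Step 3 (balancing).** For $w=(w_1,w_2)\in\mathcal H\times\mathcal H$ write $\|w\|=\|w_1\|+\|w_2\|$ and

$$g_{ik}(w,s)=(h+w_1)(Z_{ik}-s)+w_2(z^\circ_{ik}-s).$$

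Let $\hat w_k$ minimize, to within $1/J$,

$$Q_k(w)=\|w\|+\frac{\sqrt N}{J}D_k(w),\qquad D_k(w)=\sup_{s\ge1}\Big|\frac1N\sum_iL_{i,k+1}\,g_{i,k+2}(w,s)\Big|. \tag{2.2}$$

**Step 4 (estimation).** Put $W_{ik}=L_{i,k+1}\,g_{i,k+3}(\hat w_k,0)$. With $\bar y_{ik}$ and $\bar x_{ik}$ denoting means over $B_k$, define

$$\hat\alpha=\sum_{k=1}^4\frac{|B_k|}{T}\,\frac{\sum_iW_{ik}(\bar y_{ik}-\bar x_{ik}'\hat\beta)}{\sum_iW_{ik}}. \tag{2.3}$$

Finally, let $\hat{\mathcal E}=\{i:L_{i1}=1\}$. Set $\hat u_i=0$ for $i\in\hat{\mathcal E}$ and $\hat u_i=\max(\hat\alpha-\bar r_i,a/2)$ otherwise.

**Remark 2.1** Shifting a firm's $z_{it}$ down by $s\ge1$ creates an artificial inefficient firm with the true noise law. Program (2.2) seeks a small correction to $h$ that makes the weights of these artificial firms average to zero at every shift. No estimate of $F$ is needed.

### 2.3 The estimator for short panels

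Let $T\ge3$ be fixed. Draw a set $S$ of $n=\lceil N^{3/4}\rceil$ firms at random, independently of the data. Let $\beta_S$ be the within estimator from $S$, and put $r_{it}=y_{it}-x_{it}'\beta_S$. Let $\hat w$ maximize, to within $1/N$ over the unit ball of $\mathcal H$,

$$\frac1n\sum_{i\in S}w(r_{i1})-N^{1/3}D(w),\qquad D(w)=\sup_{s\ge a}\ \sup_{\|g\|\le1}\Big|\frac1n\sum_{i\in S}w(r_{i1}-s)g(r_{i2})\Big|. \tag{2.4}$$

For the $N'=N-n$ remaining firms put $W_{it}=\hat w(r_{i,t+1})\hat w(r_{i,t+2})$, with periods read modulo $T$. Let $\check\beta$ be the within estimator from these firms, and let $\check r_{it}=y_{it}-x_{it}'\check\beta$. Let $\bar W$, $\hat\mu$ and $\hat\Sigma$ be the averages of $W_{it}$, $W_{it}x_{it}$ and $\dot x_{it}\dot x_{it}'$ over $i\notin S$ and $t\le T$. The estimator and its standard error are

$$\check\alpha=\frac{\sum_{i\notin S}\sum_tW_{it}\check r_{it}}{\sum_{i\notin S}\sum_tW_{it}},\qquad \mathrm{se}=\frac{(\sum_{i\notin S}\hat\xi_i^2)^{1/2}}{N'|\bar W|}, \tag{2.5}$$

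where $\hat\xi_i=T^{-1}\sum_t\{W_{it}(\check r_{it}-\check\alpha)-\hat\mu'\hat\Sigma^{-1}\dot x_{it}\check r_{it}\}$.

## 3 Computation

### 3.1 Optimization

The objective in (2.2) is convex and that in (2.4) is concave. Both are continuous. A measurable solution is obtained by taking the first point that meets the tolerance in a fixed countable dense subset of the feasible set. The estimators may be defined arbitrarily if $J=0$ or a denominator vanishes, since the probability of these events tends to zero under our assumptions.

### 3.2 Tuning parameter

The working gap takes the place of the LASSO penalty on the inefficiencies. It must not exceed $\eta$, and it must be large enough for Assumption 4.2 below. The choice $a=(\log N)/\sqrt T$ covers every sequence allowed in Jung (2019). Corollary 4.1 gives smaller valid choices. We do not study data-driven selection of $a$.

## 4 Asymptotic Theory

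### 4.1 Oracle property

**Assumption 4.1** (i) The $v_{it}$ are i.i.d. with law $F$, mean zero, variance $\sigma^2\in(0,\infty)$ and characteristic function $\phi$. (ii) The $x_{it}$ are nonrandom and uniformly bounded. The smallest eigenvalue of $\Sigma_N=(NT)^{-1}\sum_{i,t}\dot x_{it}\dot x_{it}'$ is bounded away from zero.

Random regressors that are independent of the noise are covered by conditioning. Put $\kappa=10^{-7}/(1+\sigma^2)$, a value we have not tried to optimize. For $\tau\ge0$ define

$$\mathcal K(a,\tau)=\int_{\mathbb R}\frac{\big(\log(1/|\phi(\lambda/a)|)-\tau\big)_+}{1+\lambda^2}\,d\lambda\in[0,\infty].$$

**Assumption 4.2** $0<a\le\eta$, $Ta^2\to\infty$, and

$$\min\big\{Ne^{-\kappa Ta^2},\ \mathcal K(a,\kappa Ta^2)\big\}\to0 .$$

The first term is small when every firm can be classified. The second is small when classification errors can be cancelled, and it does not involve $N$. The next lemma is the source of this cancellation.

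**Lemma 4.1** If $\mathcal K(a,\tau)<\infty$, there is $q\in\mathcal H$ with $\|q\|\le e^\tau\|h\|$ such that $\bar q(x)=E\,q(x+v/a)$ vanishes on $(-\infty,-\frac12]$ and $\|\bar q-h\|^2\le C\,\mathcal K(a,\tau)$. The constant $C$ depends only on $h$.

**Lemma 4.2** Under the Sparsity Assumption and Assumptions 4.1 and 4.2, $\tilde\beta-\beta=O_p((NT)^{-1/2})$. With probability approaching one (w.p.a.1), $\hat A=A$, $|\tilde\alpha-\alpha|\le a/8$ and $\sigma\le\tilde\sigma\le5\sigma$.

Call a *nonrandom* sequence of pilots admissible if it obeys the bounds of Lemma 4.2, with $O$ in place of $O_p$. For such a sequence put $d=(\alpha-\tilde\alpha)/a$, and let $V$ be the median of $J$ group means of $v/a$ as in Step 2. Define

$$b_w(s)=E(h+w_1)(d-s+V)+E\,w_2(d-s+v/a),\qquad \ell(w)=\sup_{s\ge1}|b_w(s)| .$$

Apart from the error in $\tilde\beta$, $\ell(w)$ bounds the mean of $g_{ik}(w,0)$ for every inefficient firm.

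**Lemma 4.3** Under the assumptions of Lemma 4.2, the following hold for admissible pilots.

(i) For large $N$, $P(L_{ik}=0)\le e^{-J}$ if $i\in\mathcal E$, and $P(L_{ik}=1)\le(eu_i/a)^{-J}$ if $i\notin\mathcal E$.

(ii) $\|\hat w_k\|=o_p(1)$ and $\ell(\hat w_k)=O_p(J/\sqrt N)$.

Let $\alpha^o=|\mathcal E|^{-1}\sum_{i\in\mathcal E}\bar r_i$ be the estimator of an oracle who knows $\mathcal E$. Let $\bar x_{\mathcal E}$ be the mean regressor of the efficient firms.

**Theorem 4.1 (Oracle Property)** Under the Sparsity Assumption and Assumptions 4.1 and 4.2:

1. *Selection.* $P(\hat A=A)\to1$, and the number of misclassified firms is $O_p(Ne^{-\kappa Ta^2})$. In particular, $P(\hat{\mathcal E}=\mathcal E)\to1$ if $Ne^{-\kappa Ta^2}\to0$.

2. *Oracle equivalence.* $\sqrt{NT}(\hat\alpha-\alpha^o)\to_p0$ and $\hat\alpha-\alpha=O_p((NT)^{-1/2})$.

3. *Asymptotic normality.* Suppose $\delta_N\to\delta$, and that the subvector of $\bar x_{\mathcal E}$ and the submatrix of $\Sigma_N$ indexed by $A$ converge to $\mu$ and $\Sigma_A$. Then
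$$\sqrt{NT}(\hat\beta_A-\beta_A)\to_dN(0,\sigma^2\Sigma_A^{-1}),\qquad \sqrt{\delta NT}(\hat\alpha-\alpha)\to_dN\big(0,\sigma^2(1+\delta\mu'\Sigma_A^{-1}\mu)\big).$$
Along any sequence of inefficient firms, $\sqrt T(\hat u_i-u_i)\to_dN(0,\sigma^2)$. Along any sequence of efficient firms, $P(\hat u_i=0)\to1$.

These are the limit laws in Jung (2019). The corollary shows how little they require.

**Corollary 4.1** Let $N,T\to\infty$ and $0<a\le\eta\le1$. Assumption 4.2 holds in each of the following cases.

(a) $Ta^2\ge(2/\kappa)\log N$. In this case selection is also consistent.

(b) $|\phi(\lambda)|\ge c(1+|\lambda|)^{-\gamma}$ for some $c,\gamma>0$, and $Ta^2\ge\{\max(2,\gamma)/\kappa\}\log\min(N,T)$.

(c) Condition (K) holds and $a$ is fixed.

Case (b) includes Laplace and centered gamma noise. It also includes a centered normal law mixed with any positive fraction of a centered Laplace law. Case (c) allows $\phi$ to have zeros, as it does for uniform noise. Neither case requires symmetry, and (c) does not require a density.

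### 4.2 Short panels

**Theorem 4.2 (Three Periods)** Suppose the Sparsity Assumption, Assumption 4.1 and (K) hold. Let $T\ge3$ and $a\in(0,\eta]$ be fixed, and let $N^{-1}\sum_iu_i^4=O(1)$. Then $\mathrm{se}=O_p(N^{-1/2})$ and

$$(\check\alpha-\alpha)/\mathrm{se}\to_dN(0,1).$$

The efficient firms may be a small minority. We do not claim that $\check\alpha$ has the oracle variance.

### 4.3 Necessity of the conditions

**Assumption 4.3** $F$ has a positive, absolutely continuous density $f$, and $f'$ has bounded variation. For some $C_1$ and all $x,u$,

$$f(x+u)+|f'(x+u)|\le C_1e^{C_1u^2}f(x)^{7/8}.$$

The normal, logistic, Laplace and Student densities satisfy this assumption. For all four, $|\phi|$ is nonincreasing on $[0,\infty)$.

Consider (2.1) without regressors and with $F$ known. Let $\Theta$ be the set of $(\alpha,u_1,\dots,u_N)$ with $u_i\in\{0\}\cup[\eta,\infty)$, $\delta_N\ge\frac14$ and $N^{-1}\sum_iu_i^4\le20$. Define

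$$R_M(N,T,\eta)=\inf_{\alpha^*}\ \sup_\Theta\ P\big(\sqrt{NT}\,|\alpha^*-\alpha|\ge M\big),$$

where the infimum runs over all estimators. We say that *the oracle rate is attainable* if $\lim_{M\to\infty}\limsup_NR_M=0$.

**Theorem 4.3 (Lower Bounds)** Let Assumptions 4.1(i) and 4.3 hold, and let $\eta\le1$. There is $c>0$, depending only on $F$, such that $\liminf_NR_M\ge\frac14$ for every $M>0$ in each of the following cases.

(i) $T\to\infty$ and $T\eta^2\le c\log\min(N,T)$.

(ii) $|\phi(\lambda)|\le C_2e^{-c_2|\lambda|}$ for some $C_2,c_2>0$, and $T\eta^2\le c\log N$.

(iii) $T$ and $\eta$ are fixed, $|\phi|$ is nonincreasing on $[0,\infty)$, and (K) fails.

**Corollary 4.2** Let Assumptions 4.1(i) and 4.3 hold, and let $\eta\le1$.

1. As $N,T\to\infty$, the threshold for attaining the oracle rate is $T\eta^2\asymp\log N$ if $\phi$ decays exponentially. It is $T\eta^2\asymp\log\min(N,T)$ if $|\phi|$ is bounded below by a negative power.

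2. If $\eta$ is fixed and $|\phi|$ is nonincreasing on $[0,\infty)$, the following are equivalent:
   - condition (K) holds;
   - the oracle rate is attainable for some fixed $T$;
   - it is attainable for every fixed $T\ge3$;
   - it is attainable along every sequence with $N,T\to\infty$.

**Remark 4.1** Under Assumption 4.3, exact selection always needs $T\eta^2\gtrsim\log N$. Consider the $N$ configurations in which a single firm has inefficiency $\eta$. By (A.6) below, each has Kullback–Leibler divergence at most $CT\eta^2$ from the fully efficient configuration. By Fano's inequality, any selector errs with probability at least $1-(CT\eta^2+\log2)/\log N$ under one of them. Hence, when $T\eta^2=o(\log N)$, no argument based on exact selection can give cases (b) and (c) of Corollary 4.1.

## 5 Conclusion

Under i.i.d. noise, the separation needed for oracle estimation of the frontier depends on the smoothness of the noise law. For regular densities it is of order $\log N$ when $\phi$ decays exponentially, and of order $\log\min(N,T)$ when $|\phi|$ is bounded below by a negative power. With a fixed gap and Krein's condition, no relation between $N$ and $T$ is needed.

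The results have limits. They hold for each fixed noise law and are not uniform over noise laws. They do not cover serial dependence or heteroskedasticity. The thresholds are sharp in order only, and we report no simulations. The constants in Section 2.2 were chosen to keep the proofs simple and are too conservative for practice. Calibrating them and choosing the working gap from the data are natural next steps.

## A Proofs of the lemmas and the theorems

We use three classical facts. For the first two see Garnett (1981, Chapter II) and Dym and McKean (1976, Chapter 2). The third follows from the two-constants theorem (Ransford, 1995, Section 4.3) and Cauchy's estimate.

**(F1)** Let $0\le\rho\le1$ and $I_\rho=\int|\log\rho(\lambda)|(1+\lambda^2)^{-1}d\lambda<\infty$. There is a bounded holomorphic function $O$ on the lower half-plane with boundary modulus $\rho$ and
$$\pi^{-1}\int O(\lambda)(1+\lambda^2)^{-1}d\lambda=O(-\mathrm i)=e^{-I_\rho/\pi}.$$
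If $w\in L^2$ vanishes on $(-\infty,x_0]$, so does the function with Fourier transform $O\,\mathcal Fw$.

**(F2)** If $B\in L^2$ is nonzero and vanishes on a half-line, then $\int\big|\log|\mathcal FB(\lambda)|\big|(1+\lambda^2)^{-1}d\lambda<\infty$.

**(F3)** Let $\mathcal R_r=\{\zeta:|\mathrm{Re}\,\zeta|<3,\ |\mathrm{Im}\,\zeta|<r\}$. There are $C$ and $\omega\in(0,1)$, depending only on $r$, with the following property. If $\Phi$ is holomorphic with $|\Phi|\le U$ on $\mathcal R_r$ and $|\Phi|\le\varepsilon$ on $[-2,-1]$, then $\sup_{[0,1]}|\Phi'|\le CU^{1-\omega}\varepsilon^\omega$.

### Proof of Lemma 4.1

Apply (F1) to $\rho(\lambda)=\min\{1,e^\tau|\phi(\lambda/a)|\}$, for which $I_\rho=\mathcal K(a,\tau)$. Since this is finite, $\phi\neq0$ almost everywhere. Define $q$ by

$$\mathcal Fq(\lambda)=O(\lambda)\,\mathcal Fh(\lambda)/\phi(\lambda/a).$$

Then $|\mathcal Fq|\le e^\tau|\mathcal Fh|$ and $\mathcal F\bar q=O\,\mathcal Fh$. So $\bar q$ vanishes on $(-\infty,-\frac12]$. Because $|O-1|^2\le2-2\,\mathrm{Re}\,O$,

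$$\int\frac{|O(\lambda)-1|^2}{1+\lambda^2}\,d\lambda\le2\pi(1-e^{-I_\rho/\pi})\le2\mathcal K(a,\tau).$$

The function $(1+\lambda^2)^3|\mathcal Fh(\lambda)|^2$ is bounded, which gives the bound on $\|\bar q-h\|^2$. Replacing $q$ by its real part preserves all three properties. ■

### Proof of Lemma 4.2

The within estimator is unbiased with variance $O(1/(NT))$, and $\beta$ is fixed. Hence $\hat A=A$ w.p.a.1, and $\hat\beta$ and $\tilde\beta$ are $\sqrt{NT}$-consistent. The mean squared within residual equals

$$(NT)^{-1}\sum_{i,t}v_{it}^2-N^{-1}\sum_i\bar v_i^2+o_p(1)\to_p\sigma^2,$$

which gives the claim on $\tilde\sigma$.

Next, $\max_i|\bar x_i'(\hat\beta-\beta)|\le a/32$ w.p.a.1. By Chebyshev's inequality, the number of firms with $|\bar v_i|>a/32$ is $O_p(N/(Ta^2))=o_p(N/(a\sqrt T))$. So, w.p.a.1, fewer than $N/(a\sqrt T)$ of the $\bar r_i$ exceed $\alpha+a/16$, while at least $|\mathcal E|/2$ of them are at least $\alpha-a/16$. The chosen order statistic is therefore within $a/16$ of $\alpha$. Rounding adds at most $a/16$. ■

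### Proof of Lemma 4.3

Since $m\le202500(1+\sigma^2)/a^2$, for large $N$ we have

$$J\ge2\kappa Ta^2\to\infty. \tag{A.1}$$

Put $s_i=u_i/a$, so that $s_i\ge1$ for $i\notin\mathcal E$. Then $z_{it}=d-s_i+v_{it}/a+e_{it}$, where $|d|\le\frac18$. The $e_{it}$ are nonrandom, with

$$\bar e:=\max_{i,t}|e_{it}|=O\big(1/(a\sqrt{NT})\big)=o(N^{-1/2}).$$

Thus $Z_{ik}$ is within $\bar e$ of $d-s_i+V_{ik}$, where $V_{ik}$ is distributed as $V$. We may assume $\bar e\le\frac1{16}$.

*Part (i).* Each group mean of $v/a$ has variance at most $90^{-2}$. If $|V|>x/16$, at least $J/2$ group means exceed $x/16$ in absolute value. Chebyshev's inequality and a union bound give

$$P(|V|>x/16)\le2^J\Big(\frac{16}{90x}\Big)^J\le(ex)^{-J},\qquad x\ge1. \tag{A.2}$$

If $i\in\mathcal E$ and $|V_{ik}|\le\frac1{16}$, then $|Z_{ik}|\le\frac14$. If $i\notin\mathcal E$ and $L_{ik}=1$, then $V_{ik}\ge s_i-\frac{11}{16}>s_i/16$. This proves (i).

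Fix $k$ and write $L_i=L_{i,k+1}$. Part (i) implies

$$\pi_0:=\frac1N\sum_{i\in\mathcal E}L_i=\delta_N+o_p(1),\qquad \pi_1:=\frac1N\sum_{i\notin\mathcal E}L_is_i^2=O_p(e^{-J}). \tag{A.3}$$

*Part (ii), a comparison function.* We find nonrandom $w^*$ with $\|w^*\|+\sqrt N\,\ell(w^*)\to0$. Put $\tau=\kappa Ta^2$, which is at most $J/2$.

For those $N$ at which the first term attains the minimum in Assumption 4.2, take $w^*=0$. By (A.2), $\ell(0)\le e^{-J}$, so $\sqrt N\ell(0)\le Ne^{-\tau}$.

For the other $N$, take $q$ from Lemma 4.1 and set

$$w_1^*=\bar q-h,\qquad w_2^*(x)=-E\big[q(x+V)1\{|V|>\tfrac1{16}\}\big].$$

Then $\|w_1^*\|^2\le C\mathcal K(a,\tau)$ and $\|w_2^*\|\le e^{-J}\|q\|\le e^{-J/2}\|h\|$. By Fubini's theorem,

$$E\,w_2^*(x+v/a)=-E\big[\bar q(x+V)1\{|V|>\tfrac1{16}\}\big].$$

It follows that

$$b_{w^*}(s)=E\big[\bar q(d-s+V)1\{|V|\le\tfrac1{16}\}\big]=0\qquad\text{for all }s\ge1,$$

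because the argument of $\bar q$ is at most $-\frac{13}{16}$. So $\ell(w^*)=0$.

*Part (ii), the sampling error.* The Lipschitz bound in $\mathcal H$ gives

$$|E\,g_{ik}(w,s)-b_w(s_i+s)|\le(\|h\|+\|w\|)\,\bar e. \tag{A.4}$$

The $L_i$ are independent of block $k+2$, and $\|\Gamma_z\|\le1$. Therefore

$$E\Big\|N^{-1}\sum_iL_i\big(\Gamma_{Z_{i,k+2}}-E\,\Gamma_{Z_{i,k+2}}\big)\Big\|^2\le N^{-1},$$

and the same holds with $z^\circ_{i,k+2}$ in place of $Z_{i,k+2}$. Now use the reproducing property and translation invariance. There is $\rho_N=O_p(N^{-1/2})$ such that, simultaneously for all $w$ and $s$,

$$\Big|\frac1N\sum_iL_i\{g_{i,k+2}(w,s)-b_w(s_i+s)\}\Big|\le(1+\|w\|)\rho_N .$$

For $s\ge1$, an efficient firm has $b_w(s_i+s)=b_w(s)$, and every firm has $|b_w(s_i+s)|\le\ell(w)$. Hence

$$(\pi_0-\pi_1)\ell(w)-(1+\|w\|)\rho_N\le D_k(w)\le\ell(w)+(1+\|w\|)\rho_N. \tag{A.5}$$

The upper bound gives $Q_k(w^*)=o_p(1)$, so $Q_k(\hat w_k)=o_p(1)$. Thus $\|\hat w_k\|=o_p(1)$ and $D_k(\hat w_k)=o_p(J/\sqrt N)$. The lower bound in (A.5) and (A.3) complete the proof. ■

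### Proof of Theorem 4.1

The pilots take values on grids. By Lemma 4.2, with probability arbitrarily close to one they lie in a nonrandom set of admissible values whose cardinality is bounded in $N$. By a union bound, it suffices to prove the $o_p$ and $O_p$ claims for each admissible nonrandom sequence. The $\hat\beta$ in (2.3) remains the actual estimator.

Part 1 now follows from Lemma 4.2, Lemma 4.3(i) and (A.1).

For part 2, fix $k$ and write $W_i=W_{ik}$, $\hat w=\hat w_k$ and $\iota_i=1\{i\in\mathcal E\}$. With nonrandom pilots, $L_i$ and $\hat w$ depend only on blocks $k+1$ and $k+2$, and $W_i$ is independent of block $k$.

We always have $|W_i|\le L_i(1+\|\hat w\|)$. If $i\in\mathcal E$ and both $|V_{i,k+1}|$ and $|V_{i,k+3}|$ are at most $\frac1{16}$, then $|W_i-1|\le\|\hat w\|$. So (A.2), (A.3) and Lemma 4.3(ii) give

$$N^{-1}\sum_i(W_i-\iota_i)^2=o_p(1).$$

Conditioning on all blocks other than $k$, we obtain

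$$N^{-1}\sum_i(W_i-\iota_i)\bar v_{ik}=o_p((NT)^{-1/2}).$$

It remains to bound the contamination term

$$N^{-1}\sum_iW_iu_i=aN^{-1}\sum_{i\notin\mathcal E}L_is_i\,g_{i,k+3}(\hat w,0).$$

Given blocks $k+1$ and $k+2$, the summands are independent. By (A.4), the conditional mean is at most

$$a\pi_1\{\ell(\hat w)+(\|h\|+\|\hat w\|)\bar e\}=O_p(aJe^{-J}N^{-1/2})$$

in absolute value. The conditional variance is at most $a^2\pi_1(1+\|\hat w\|)^2/N=O_p(a^2e^{-J}/N)$. Since $a\sqrt T=O(\sqrt J)$ by (A.1), the contamination term is $o_p((NT)^{-1/2})$.

The $k$-th ratio in (2.3) therefore equals

$$\alpha+\frac1{|\mathcal E|}\sum_{i\in\mathcal E}\{\bar v_{ik}-\bar x_{ik}'(\hat\beta-\beta)\}+o_p((NT)^{-1/2}).$$

Averaging over $k$ gives $\hat\alpha=\alpha^o+o_p((NT)^{-1/2})$. Moreover,

$$\alpha^o-\alpha=|\mathcal E|^{-1}\sum_{i\in\mathcal E}\bar v_i-\bar x_{\mathcal E}'(\hat\beta-\beta)=O_p((NT)^{-1/2}).$$

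For part 3, note that $\hat\beta$ equals the within estimator on $A$ w.p.a.1. That estimator and $|\mathcal E|^{-1}\sum_{i\in\mathcal E}\bar v_i$ are linear in the $v_{it}$, with coefficients of order $1/(NT)$. They are uncorrelated because $\sum_t\dot x_{it}=0$. The Lindeberg theorem gives the two stated limits.

Any given firm is classified correctly w.p.a.1 by Lemma 4.3(i). For an inefficient firm,

$$\hat\alpha-\bar r_i=u_i-\bar v_i+O_p((NT)^{-1/2}),$$

which exceeds $a/2$ w.p.a.1. Hence $\sqrt T(\hat u_i-u_i)=-\sqrt T\,\bar v_i+o_p(1)$. ■

### Proof of Corollary 4.1

In case (a), $Ne^{-\kappa Ta^2}\le1/N$. The same bound holds in case (b) when $N\le T$. When $T<N$ in case (b), we have $\kappa Ta^2\ge\gamma\log T$ and $a^{-1}\le\sqrt T$ for large $T$. The numerator of the integrand in $\mathcal K(a,\kappa Ta^2)$ is then at most

$$\big(C+\gamma\log(1+|\lambda|)-\tfrac\gamma2\log T\big)_+,$$

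and dominated convergence applies. In case (c), (K) gives $\mathcal K(a,0)<\infty$, and dominated convergence applies again. ■

### Proof of Theorem 4.2

Write $\theta_i=\alpha-u_i$ and $\bar w(x)=E\,w(x+v)$. Because $S$ is a random subsample, its share $\delta_S$ of efficient firms is $\delta_N+o_p(1)$ and its within design matrix is $\Sigma_N+o_p(1)$. So $\beta_S-\beta=O_p(n^{-1/2})$.

*Step 1: the learned function.* Uniformly over $\|w\|,\|g\|\le1$,

$$\frac1n\sum_{i\in S}\{w(r_{i1})g(r_{i2})-\bar w(\theta_i)\bar g(\theta_i)\}=O_p(n^{-1/2}),\qquad \frac1n\sum_{i\in S}\{w(r_{i1})-\bar w(\theta_i)\}=O_p(n^{-1/2}).$$

To see this, first replace $\beta_S$ by $\beta$ using the Lipschitz bound. Then apply the second moment bound for averages of independent Hilbert space elements to $\Gamma_{\theta_i+v_{i1}}\otimes\Gamma_{\theta_i+v_{i2}}$ and to $\Gamma_{\theta_i+v_{i1}}$. Shifts of $w$ are covered because the unit ball is translation invariant.

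By (K), we can choose $\tau$ in Lemma 4.1 so that $\|\bar q-h\|\le\frac12$. Let $w^*$ be $q((\cdot-\alpha)/a)$ scaled to unit norm. Then $\bar w^*$ vanishes on $(-\infty,\alpha-a/2]$, and $\bar w^*(\alpha)=c_*>0$ does not depend on $N$.

It follows that $D(w^*)=O_p(N^{-3/8})$, so the objective (2.4) at $w^*$ is $\delta_Sc_*+o_p(1)$. The first term of the objective never exceeds one. Therefore

$$D(\hat w)=O_p(N^{-1/3}),\qquad n^{-1}\sum_{i\in S}\hat w(r_{i1})\ge\delta_Sc_*-o_p(1).$$

Let $b(x)=\int\hat w(x+v)\,dF(v)$ and $\ell=\sup_{x\le\alpha-a}|b(x)|$. Taking $g=w^*$ in $D(\hat w)$ removes all inefficient firms from the population sum. This gives $\delta_Sc_*\ell\le D(\hat w)+O_p(n^{-1/2})$. Also $n^{-1}\sum_{i\in S}b(\theta_i)\le\delta_Sb(\alpha)+\ell$. Hence

$$\ell=O_p(N^{-1/3}),\qquad b(\alpha)\ge c_*-o_p(1).$$

*Step 2: the expansion.* Let $E_S$ denote expectation given $S$ and its data. The two factors of $W_{it}$ are conditionally independent. Uniformly over $i\notin S$ and $t$,

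$$|E_SW_{it}|\le(\ell+C|\beta_S-\beta|)^2=O_p(N^{-2/3})\quad(i\notin\mathcal E),\qquad E_SW_{it}=b(\alpha)^2+o_p(1)\quad(i\in\mathcal E).$$

Thus $\bar W=\delta_Nb(\alpha)^2+o_p(1)$, which is bounded away from zero w.p.a.1. Also $\hat\mu-E_S\hat\mu=O_p(N^{-1/2})$. Substituting (2.1) into (2.5) gives

$$\bar W(\check\alpha-\alpha)=\frac1{N'}\sum_{i\notin S}\xi_i+O_p(N^{-1}),\qquad \xi_i=\frac1T\sum_t\{W_{it}(v_{it}-u_i)-(E_S\hat\mu)'\hat\Sigma^{-1}\dot x_{it}v_{it}\}.$$

Since $T\ge3$, $v_{it}$ is independent of $W_{it}$. Therefore $|E_S\xi_i|\le u_i\,O_p(N^{-2/3})$ uniformly in $i$, and $N'^{-1}\sum_iE_S\xi_i=o_p(N^{-1/2})$.

*Step 3: normality.* For $i\in\mathcal E$, the identity $\sum_t\dot x_{it}=0$ gives

$$\mathrm{Cov}_S\Big(\xi_i,\sum_tv_{it}\Big)=\frac{\sigma^2}T\sum_tE_SW_{it}.$$

By the Cauchy–Schwarz inequality, $\mathrm{Var}_S\,\xi_i\ge\sigma^2c_*^4/T-o_p(1)$ uniformly over these firms. So the average conditional variance is bounded away from zero w.p.a.1.

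The $\xi_i$ are conditionally independent and satisfy $|\xi_i|\le C(u_i+\sum_t|v_{it}|)$. The squares of these bounds are uniformly integrable on average over $i$, because $\sigma^2<\infty$ and $N^{-1}\sum_iu_i^4=O(1)$. The conditional Lindeberg theorem therefore applies, and the weak law of large numbers gives

$$N'^{-1}\sum_i\xi_i^2=N'^{-1}\sum_i\mathrm{Var}_S\,\xi_i+o_p(1).$$

Finally, $|\hat\xi_i-\xi_i|\le o_p(1)(1+\sum_t|v_{it}|)$ uniformly in $i$. So $\xi_i$ may be replaced by $\hat\xi_i$ in the last display, which proves the theorem. ■

### Proof of Theorem 4.3

Here $\|\cdot\|_f$ is the norm of $L^2(f)$. Let $p_\theta(y)=\prod_tf(y_t-\theta)$ and $\Lambda_\theta=p_\theta/p_0$. Let $\|\cdot\|_0$ and $\langle\cdot,\cdot\rangle_0$ be the norm and inner product of $L^2(p_0)$. Constants $C$ depend only on $F$, and constants $C_M$ may also depend on $M$.

*Step 1: consequences of Assumption 4.3.* Finite variance and Hölder's inequality give $\int f^r<\infty$ for $\frac13<r\le1$. Hence every $\Lambda_\theta$ is in $L^2(p_0)$. Bounded variation of $f'$ gives $|\phi(\lambda)|\le C/\lambda^2$ and $\int|f'(x-s)-f'(x)|dx\le C|s|$.

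For $|s|\le2$ we have

$$|f'(x-s)-f'(x)|^2/f(x)\le C|f'(x-s)-f'(x)|^{1/8}f(x)^{41/64}.$$

By Hölder's inequality, the integral of the right side is at most $C|s|^{1/8}$. The functions $\varrho_\theta=f(\cdot-\theta)/f-1$ and $\dot\varrho=-f'/f$ have mean zero under $f$. Integrating over $s$ shows that, for $|\theta|\le2$,

$$\|\varrho_\theta-\theta\dot\varrho\|_f\le C|\theta|^{17/16},\qquad \|\varrho_\theta\|_f\le C|\theta|. \tag{A.6}$$

For complex $z$ put $\tilde\Lambda_z=\prod_t(1+z\dot\varrho(y_t))$, so that $\|\tilde\Lambda_z\|_0\le e^{CT|z|^2}$. For real $\theta$,

$$\|\Lambda_\theta-\tilde\Lambda_\theta\|_0^2=(1+\|\varrho_\theta\|_f^2)^T-2(1+\theta\langle\varrho_\theta,\dot\varrho\rangle_f)^T+(1+\theta^2\|\dot\varrho\|_f^2)^T .$$

By (A.6), the three bases are $1+O(\theta^2)$ and differ by $O(|\theta|^{33/16})$. The mean value theorem yields

$$\|\Lambda_\theta-\tilde\Lambda_\theta\|_0^2\le CT|\theta|^{33/16}e^{CT\theta^2},\qquad|\theta|\le2. \tag{A.7}$$

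*Step 2: duality.* Suppose that $R_M<\frac14$ along a subsequence, and put $\Delta=2M/\sqrt{NT}$. Let $\mathcal G$ be the set of finitely supported laws on $(-\infty,-\eta]$ with fourth moment at most 2. For $G\in\mathcal G$ write $\Lambda_G=\int\Lambda_\theta\,dG(\theta)$. We claim that, for large $N$ in the subsequence,

$$\|\Lambda_\Delta-\Lambda_0-(\Lambda_{G_0}-\Lambda_{G_1})\|_0\ge\frac1{2\sqrt N}\qquad\text{for all }G_0,G_1\in\mathcal G. \tag{A.8}$$

Suppose not. Draw the firm effects $\alpha-u_i$ independently under one of two priors:

- $\alpha=0$, and each effect equals $0$ or is drawn from $G_0$, with equal probabilities;
- $\alpha=\Delta$, and each effect equals $\Delta$ or is drawn from $G_1$, with equal probabilities.

The density of one firm's data under the first prior is at least $p_0/2$. So the $\chi^2$ divergence per firm is at most $1/(8N)$. The total variation distance between the two samples is then at most $\frac12(e^{1/8}-1)^{1/2}<0.19$. Every test therefore has error probabilities summing to more than $0.81$.

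Under either prior $Eu_i^4\le1+o(1)$. By Markov's inequality and the law of large numbers, $\Theta$ has prior probability at least $0.95-o(1)$. Comparing an estimator of risk below $\frac14$ with $\Delta/2$ thus gives a test whose errors sum to at most $0.6+o(1)$. This contradiction proves (A.8).

The set $\mathcal C=\{\Lambda_{G_0}-\Lambda_{G_1}:G_0,G_1\in\mathcal G\}$ is convex and symmetric. By projection in $L^2(p_0)$, there is a real $\psi$ with $\|\psi\|_0=1$ such that $b(\theta)=\langle\psi,\Lambda_\theta\rangle_0$ satisfies

$$b(\Delta)-b(0)\ge\frac1{2\sqrt N}+\sup_{\Lambda\in\mathcal C}|\langle\psi,\Lambda\rangle_0| .$$

By (A.6), the left side is at most $\{(1+C\Delta^2)^T-1\}^{1/2}\le C_M/\sqrt N$. For $\theta\le-\eta$, let $G_1$ be the point mass at $-\eta$, and let $G_0$ move a fraction $(1+\theta^4)^{-1}$ of that mass to $\theta$. Both laws are in $\mathcal G$. Hence

$$b(\Delta)-b(0)\ge\frac1{2\sqrt N},\qquad |b(\theta)-b(-\eta)|\le\frac{C_M(1+\theta^4)}{\sqrt N}\quad(\theta\le-\eta). \tag{A.9}$$

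In cases (i) and (ii) we may assume $\nu:=T\eta^2\ge1$. Indeed, raising $\eta$ to $T^{-1/2}$ shrinks $\Theta$ and preserves the hypothesis for large $N$. Then $\Delta/\eta\le2M/\sqrt N$.

*Step 3: case (i).* Let $\tilde b(z)=\int\psi\tilde\Lambda_z\,p_0$ and $\Phi(\zeta)=\tilde b(\eta\zeta)-\tilde b(-\eta)$. This polynomial is bounded by $2e^{C\nu}$ on $\mathcal R_1$. Since $T\eta^{33/16}=\nu^{33/32}T^{-1/32}$, (A.7) and (A.9) give

$$|\Phi|\le C_Me^{C\nu}(N^{-1/2}+T^{-1/64})\qquad\text{on }[-2,-1].$$

Since $T\Delta^{33/16}=o(1/N)$, they also give $\Phi(\Delta/\eta)-\Phi(0)\ge1/(4\sqrt N)$. So $\sup_{[0,1]}|\Phi'|\ge1/(8M)$. By (F3),

$$1/(8M)\le C_Me^{C\nu}\min(N,T)^{-\omega/64}.$$

This is impossible for large $N$ if $\nu\le c\log\min(N,T)$ with $c<\omega/(64C)$.

*Step 4: case (ii).* Let $Y(x,\lambda)$ be the Fourier transform of $\theta\mapsto f(x-\theta)e^{-(C_1+1)\theta^2}$. Assumption 4.3 gives $|Y|\le Cf(x)^{7/8}$. Also $|Y|$ is bounded by the convolution of $|\phi|$ with a Gaussian function, so $|Y|\le Ce^{-c_2|\lambda|}$. A weighted geometric mean of these bounds gives

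$$|Y|\le Cf(x)^{3/4}e^{-c_2|\lambda|/7}.$$

By Fourier inversion, $f(x-z)$ extends holomorphically to $z\in\mathcal R_r$ with $r=c_2/8$, and $|f(x-z)|\le Cf(x)^{3/4}$ there.

Since $\int f^{1/2}<\infty$, the map $z\mapsto\varrho_z$ is bounded and holomorphic from $\mathcal R_r$ into complex $L^2(f)$. It vanishes at zero, so $\|\varrho_z\|_f\le C|z|$. Each $\varrho_z$ has mean zero by the identity theorem. Hence $b$ extends holomorphically to $\mathcal R_r$, with

$$|b(z)|\le(1+\|\varrho_z\|_f^2)^{T/2}\le e^{CT|z|^2}.$$

Apply (F3) and (A.9) to $\Phi(\zeta)=b(\eta\zeta)-b(-\eta)$. We get $1/(4M)\le C_Me^{C\nu}N^{-\omega/2}$. This is impossible for large $N$ if $\nu\le c\log N$ with $c<\omega/(2C)$.

*Step 5: case (iii).* Now $T$ and $\eta$ are fixed, and constants may depend on them. Pass to a subsequence along which the functions $\psi$ of Step 2 converge weakly. Denote the limit again by $\psi$, and let $b(\theta)=\langle\psi,\Lambda_\theta\rangle_0$.

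By (A.7), $(\Lambda_\theta-\Lambda_0)/\theta\to\sum_t\dot\varrho(y_t)$ in norm as $\theta\to0$. So (A.9) implies that $b'(0)\ge\sqrt T/(4M)$ and that $b$ is constant on $(-\infty,-\eta]$. Subtracting a constant from $\psi$, we may assume that $b$ vanishes on this half-line.

Put $H=TC_1+1$ and $B(\theta)=b(\theta)e^{-H\theta^2}$. Since $\int|\psi|p_0^{7/8}\le\|\psi\|_0(\int p_0^{3/4})^{1/2}<\infty$, Assumption 4.3 gives $|B(\theta)|\le Ce^{-\theta^2}$. By Fubini's theorem,

$$\mathcal FB(\lambda)=\int\psi(y)Y(y,\lambda)\,dy,\qquad Y(y,\lambda)=\int p_\theta(y)e^{-H\theta^2-\mathrm i\lambda\theta}d\theta .$$

We bound $Y$ in two ways. First, $|Y|\le Cp_0(y)^{7/8}$. Second, $|Y|$ is bounded by the convolution of $T$ copies of the integrable function $|\phi|$ with a Gaussian function. If $T+1$ frequencies sum to $\lambda$, one of them is at least $|\lambda|/(T+1)$ in absolute value. Monotonicity of $|\phi|$ therefore gives $|Y|\le Ce^{-\Omega(|\lambda|)}$, where

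$$\Omega(\lambda)=\min\{-\log|\phi(\lambda/(T+1))|,\ c_3\lambda^2\}$$

for some $c_3>0$. Together these give $|Y|\le Cp_0^{3/4}e^{-\Omega/7}$. Since $\int|\psi|p_0^{3/4}<\infty$, we conclude that

$$|\mathcal FB(\lambda)|\le Ce^{-\Omega(|\lambda|)/7}.$$

The function $\Omega$ is nondecreasing, and we claim that $\int_1^\infty\Omega(\lambda)\lambda^{-2}d\lambda=\infty$. If the first term attains the minimum for all large $\lambda$, this follows from the failure of (K) and the monotonicity of $|\phi|$. Otherwise $\Omega(\lambda_j)=c_3\lambda_j^2$ for some $\lambda_j\to\infty$, and the integral over $[\lambda_j,2\lambda_j]$ is at least $c_3\lambda_j/2$.

By (F2), $B=0$ almost everywhere. This contradicts $b'(0)>0$. ■

### Proof of Corollary 4.2

Take $a=\eta$. Theorems 4.1 and 4.2 hold along every sequence of parameters in $\Theta$, so their rates are uniform over $\Theta$. Part 1 then follows from Corollary 4.1(a), (b) and Theorem 4.3(i), (ii).

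In part 2, (K) implies the other three statements by Theorem 4.2 and Corollary 4.1(c). If (K) fails, Theorem 4.3(iii) rules out every fixed $T$. It also provides, for each $T$, an $N_T\ge T$ with $R_T(N_T,T,\eta)\ge\frac15$. Since $R_M$ is nonincreasing in $M$, the oracle rate is not attainable along $(N_T,T)$. ■
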